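# The Euclidean TSP Remains Hard on Square Grid Instances Made of Large Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Heßler and Irnich reduce square grid instances of the Euclidean traveling salesman problem by deleting the long edges at the center of every 3×3 block of vertices. We show that much larger blocks do not make the problem easy. For connected unions of aligned k×k blocks, with holes allowed, the problem is NP-hard for every fixed odd k. It remains so for odd k ≥ n^{1/3−ε}, where n is the number of vertices and ε > 0 is fixed. The exponent is sharp: for k ≥ 2n^{1/3} we give a formula for the optimum and a polynomial-time algorithm. If the blocks need not be aligned, hardness extends to k ≥ n^{1/2−ε}, even when one block can slide through the entire instance. Unless P = NP, no polynomial-time reduction rule identifies all useless edges at block centers in any of the hard classes.

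*Key words:* traveling salesman problem, grid graphs, edge elimination, clustered vehicle routing

## 1. Introduction

A *square grid instance* of the Euclidean traveling salesman problem (TSP) is a set V ⊂ ℤ² of n vertices with unrounded Euclidean distances. Its *grid graph* joins the vertices at distance 1. Every tour has length at least n, with equality exactly for the Hamiltonian cycles of the grid graph.

A *k-block* is an integer translate of {0,…,k−1}². It is a *tile* if the translation vector lies in kℤ². We consider two ways in which an instance can consist of blocks:

- V is *k-tiled* if it is a union of tiles and its grid graph is connected.
- V is *k-thick* if every vertex and every unit edge lies in a k-block of V, and any k-block of V can be moved to any other by unit steps within V.

A K-tiled instance is k-thick for 2 ≤ k ≤ K. Both kinds of instances may have holes.

In their study of the soft-clustered vehicle-routing problem (SoftCluVRP), Heßler and Irnich (2020, Theorem 1) show that an optimal tour joins the center of a 3-block only to vertices of that block. Hougardy and Schroeder (2014) and Cook et al. (2023) give elimination rules for general instances. It is natural to ask whether larger blocks lead to a complete rule, or even to a polynomial-time algorithm.

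The closest earlier results concern Hamiltonian cycles. Itai et al. (1982) proved NP-completeness for grid graphs, using corridors of width two. Demaine and Rudoy (2017) extended this to polygonal grid graphs, in which every vertex and edge lies in a 2-block. In contrast, Hamiltonicity is decidable in polynomial time for grid graphs without holes (Umans and Lenhart 1997). For even k, every k-tiled instance is Hamiltonian, as one can walk around a spanning tree (see Gabriely and Rimon 2001). Arkin et al. (2009) classify further cases. We know of no earlier hardness result for arbitrarily thick instances.

We prove the following:

1. The TSP is NP-hard on k-tiled instances for every fixed odd k and for odd k ≥ n^{1/3−ε}. It is NP-hard on k-thick instances for k ≥ n^{1/2−ε}.
2. In these classes, unless P = NP, one cannot decide in polynomial time whether a unit edge between two block centers lies in an optimal tour, even if one optimal tour is given.
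3. On k-tiled instances with k ≥ 2n^{1/3}, a count of checkerboard colors determines the optimum. This condition on k is best possible up to a constant factor.

The reduction cannot use narrow passages. Instead, it uses a color imbalance to limit how often a tour crosses a wide passage. Related rigidity is familiar from domino tilings (Thurston 1990). Representing vertices by odd squares and traversing strips in a zigzag are ideas of Itai et al. (1982).

Section 2 collects tools for building tours. Section 3 contains the hard instances, Section 4 treats large tiles, and Section 5 concludes. The two longer proofs are in the Appendix.

## 2. Pieces, Lines, and Contacts

A vertex is *black* if its coordinate sum is even, and *white* otherwise. A *piece* is a full rectangle of vertices that is either *small* (2×2) or *large* (at least four vertices on each side). It is *even* or *odd* according to its number of vertices. An odd piece has one surplus vertex in the color of its corners, which we call the color of the piece.

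We use the following part of the characterization of Itai et al. (1982). A large piece has a Hamiltonian path between distinct vertices s and t if

- the piece is even and s and t have different colors, or
- the piece is odd and both s and t have its color.

The path can be found in polynomial time. The first statement clearly holds for small pieces too. In particular, every even piece has a Hamiltonian cycle. We call an even piece *free* when we cover it by such a cycle.

A *line* is a sequence of distinct even pieces, each with a side facing the next. We traverse it as follows. Suppose that we enter a piece at a vertex of color χ. On the side through which we want to leave, we choose an exit vertex of the other color, avoiding the corners if the piece is large. We follow a Hamiltonian path to this vertex and step across the side. Thus all entry vertices, and the vertex reached after the last piece, have color χ.

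We first cover V by a set F of vertex-disjoint cycles and then merge them. A *contact* is a pair of edges of F that are opposite sides of a unit square. The following exchange is standard (see Umans and Lenhart 1997).

**Proposition 1.** *If pairwise edge-disjoint contacts connect all cycles of F, then there is a tour of the same length as F. It contains every edge of F that is in none of these contacts.*

*Proof.* Process the contacts one at a time. If the two edges of a contact lie on different current cycles, replace them by the other two sides of their square. This merges the two cycles, preserves the length, and leaves the later contacts intact. □

Call a piece *regular* if it is free, or if it is large and covered by a Hamiltonian path whose ends are not corners.

**Proposition 2.** *There is a contact in each of the following situations.*

*(i) Two regular pieces have facing sides that are flush at one end.*

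*(ii) A small piece of a line has a free small neighbor across the side opposite to its exit side.*

*(iii) Three consecutive small pieces A, B, C of a line form a turn, and the small piece D that completes them to a 4-block is free. Here D has a contact with A or with C.*

*Proof.* In a regular piece, F contains both edges at each corner. This gives (i).

In a small piece of a line, the only missing side is the one joining the entry and exit vertices. This gives (ii).

For (iii), suppose that the sides of A and C facing D are both missing. Then the exit vertex of A and the entry vertex of C are diagonally opposite in the central unit square of the 4-block. They therefore have the same color, which is impossible. □

We always select at most one contact per pair of pieces. An edge on a side of a piece faces at most one other piece, so the selected contacts are edge-disjoint.

## 3. Hard Square Grid Instances

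### 3.1. Construction

Let G = (U,E) be a connected grid graph with at least three vertices, and let k ≥ 5 be odd. We build an instance V in two variants. Variant A uses the parameter λ = k, and variant B uses λ = 5.

*Cells and hubs.* Cut ℤ into consecutive intervals I_p, p ∈ ℤ, with I_0 = {0,…,k−1}. The interval I_p has k elements if 8λ divides p, and 4k elements otherwise. The *cell* (p,q) is the large piece I_p × I_q.

For each u ∈ U, the instance contains the cell 8λu, called the *hub* of u. The period k + 4k(8λ−1) is odd, so the hub is an odd piece with the color of u. All other cells that we use are even.

*Edge gadgets.* For the edge from the black vertex u = (0,0) to v = (1,0), we add:

- the *gate*, which is the cell (4λ, −λ−1);
- four *arms*, each consisting of the next λ cells to the west, south, east, or north of the gate;
- a *corridor* from the hub of u to the west arm, running from cell (1,0) to (3λ−1,0) and then down to (3λ−1, −λ−1);
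- a corridor from the north arm to the hub of v, running from cell (4λ,0) to (8λ−1,0).

Every other edge gets a copy of this gadget, translated to its black hub and rotated about the center of that hub. These motions preserve cells, tiles, and colors.

```
u c c c . . . c c c c c c v
. . . c . . . N . . . . . .
. . . c . . . N t . . . . .
. . . c . . . N . t . . . .
. . . c W W W G E E E . . .
. . . . . t . S . . . . . .
. . . . . . t S . . . . . .
. . . . . . . S . . . . . .
```

Figure 1: An edge gadget, not to scale, with gate G, corridors c, and teeth t.

*Gates.* Give the gate local coordinates (x,y) ∈ {0,…,4k−1}². Its lower left corner is white, so a vertex is white exactly if x+y is even. The *lower half* is given by x+y ≤ 4k−1, and the *upper half* is the rest. Pairing consecutive diagonals shows that the lower half has a surplus of 2k black vertices. The upper half therefore has a surplus of 2k white vertices.

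The *ports* of the west and south arms are the black vertices on the respective sides of the gate. The ports of the east and north arms are the white vertices on the respective sides. Each arm has 2k ports.

*Teeth.* Each arm receives k odd pieces, called *teeth*, whose color is opposite to that of its ports. They lie southwest of the gate for the west and south arms, and northeast of it for the other two.

To describe them, rotate or reflect the arm into *standard position*. It then occupies {0,…,4λk−1} × {0,…,4k−1}, with the gate on its left and the teeth below.

- **Variant A.** The teeth are the tiles {jk,…,jk+k−1} × {−k,…,−1} for j = j₀, j₀+2, …, j₀+2k−2. Choose j₀ ∈ {2,3} to obtain the required color.
- **Variant B.** For j = 0,…,k−1, extend the eight columns starting at x = 8k+8j down to y = −6j. Attach a 5×5 tooth directly below the last five of these columns. Also extend the columns 16k,…,18k−1 down to y = −6k. Use either this attachment or its mirror image under x ↦ 26k−1−x, whichever gives the required color.

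The two attachments in a quadrant do not touch. In variant A they have depth k and start at least 2k from the gate. In variant B they have depth 6k and start at least 8k from it. All attachments end more than k before the far end of their arm.

The off-axis cells of a gadget are at most 2λ+1 cells from its own axis and at least 3λ−1 cells from every perpendicular axis through hubs. Since λ ≥ 5, different gadgets meet only at common hubs.

**Proposition 3.** *Variant A is k-tiled and has O(|E|k³) vertices. Variant B is k-thick and has O(|E|k²) vertices.*

*Proof.* A gadget has O(λk²) vertices, and variant A is a connected union of tiles.

Variant B without its attachments is k-tiled. The depth of each attachment is unimodal, and its maximum is attained on 2k consecutive columns. Every nonempty row of an attachment is thus an interval of at least 2k vertices, and its columns continue upward through the arm. Hence every new vertex and unit edge lies in a k-block. Every k-block meeting an attachment can slide upward into the cells of the arm. □

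### 3.2. Lower Bounds

The *territory* of u ∈ U consists of its hub and a share of each incident gadget. The black endpoint of an edge receives its corridor, the west and south arms with their attachments, and the lower half of the gate. The white endpoint receives the rest.

The *central edge* of a gate joins (2k−2, 2k+1) and (2k−1, 2k+1). Its endpoints lie in different territories, and both are centers of k-blocks.

**Proposition 4.** *If V has a tour of length n, then the edges of G whose gadgets it uses to change territory form a Hamiltonian cycle of G.*

*Proof.* Let u be black; the white case is symmetric. The hub of u has one surplus black vertex. In each incident gadget, the surplus of 2k in the lower half of the gate is canceled by the 2k white teeth. All remaining parts are balanced. The territory of u therefore has exactly one surplus black vertex.

Every unit edge leaving this territory starts on the diagonal x+y = 4k−1 of a gate, and so at a black vertex. Sum the tour degrees of the black vertices in the territory and subtract those of the white vertices. Internal edges cancel, so exactly two tour edges leave the territory.

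Contracting the territories gives a connected 2-regular multigraph on U whose edges belong to G. Since |U| ≥ 3, it is a Hamiltonian cycle. □

**Proposition 5.** *From a Hamiltonian cycle of G, one can construct in polynomial time a tour of V of length n that contains the central edges of all gates along this cycle.*

The proof is in the Appendix.

**Theorem 1.** *Fix ε > 0. Deciding whether a square grid instance with n vertices has a tour of length n is NP-complete in each of the following classes:*

*(a) k-tiled instances, for any fixed odd k;*

*(b) instances that are k-tiled for an odd k ≥ n^{1/3−ε};*

*(c) instances that are k-thick for an odd k ≥ n^{1/2−ε}.*

*Proof.* A Hamiltonian cycle of the grid graph is a certificate. Hamiltonicity of G is NP-complete (Itai et al. 1982). By Propositions 4 and 5, it is equivalent to V having a tour of length n.

For (a), use variant A with 5k in place of k. A 5k-tiled instance is also k-tiled.

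For (b) and (c), use variants A and B, respectively. Proposition 3 gives n ≤ C|E|k^d for a constant C ≥ 1, with d = 3 or d = 2. Choose an odd k ≥ max{5, (C|E|)^{1/ε}} of polynomial size. Since n ≥ k,

$$n^{1/d-\varepsilon}\le C|E|\,k\cdot k^{-\varepsilon}\le k. \qquad\square$$

Part (a) also gives hardness on k-thick instances for every fixed k ≥ 2, whether even or odd.

### 3.3. Consequences for Edge Reduction and Clustered Routing

The rule of Heßler and Irnich keeps eight edges at a block center. Unless P = NP, it cannot be completed to an efficient rule that keeps precisely the edges of optimal tours.

**Corollary 1.** *Unless P = NP, the following problem has no polynomial-time algorithm in any class of Theorem 1. Given an instance, an optimal tour, and a unit edge whose endpoints are centers of k-blocks, decide whether the edge lies in some optimal tour.*

*Proof.* Given a grid graph G and a Hamiltonian cycle C, it is NP-complete to decide whether G has another Hamiltonian cycle (MIT Hardness Group et al. 2024).

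Build V as in Theorem 1. Proposition 5 turns C into a tour of length n, which is optimal. By Propositions 4 and 5, the central edge for e ∈ E lies in an optimal tour exactly if e lies in a Hamiltonian cycle of G. Testing all e ∉ C therefore decides whether a second cycle exists. □

In the SoftCluVRP, the customers of each cluster must be served by a single vehicle, and all routes pass through a depot. Here hardness persists when the vertex set has no holes and the assignment of clusters to vehicles is trivial.

**Corollary 2.** *Fix an odd k. Computing an optimal Euclidean SoftCluVRP solution is NP-hard even if the vertices fill a square, every cluster fills one vehicle, and all clusters are k-tiled once the depot is added to one of them.*

*Proof.* Enclose an instance V from Theorem 1(a) in a square of tiles, and choose a vertex of V as the depot. The rest of V forms one cluster. Each component of the complement of V in the square forms another. Set all cluster demands equal to the vehicle capacity, and provide one vehicle per cluster. Every optimal solution then contains an optimal tour of V. □

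## 4. Instances with Large Tiles

Let Δ be the absolute difference between the numbers of black and white vertices. Every tour has at least Δ edges with equally colored ends, and each such edge has length at least √2. Hence every tour has length at least

$$n+(\sqrt2-1)\,\Delta. \tag{1}$$

For a k-tiled instance with even k, we have Δ = 0 and the bound is known to be attained. For odd k, it is attained once the tiles are large enough.

**Theorem 2.** *Let V be k-tiled with M tiles, where k is odd and k ≥ 4M+5. Then the optimal tour length equals (1), and an optimal tour can be found in polynomial time. In particular, this holds for odd k ≥ 2n^{1/3}.*

The proof is in the Appendix. In this range, every optimal tour consists of unit edges and exactly Δ diagonals of unit squares. All longer edges can thus be deleted, also at boundary vertices. If Δ = 0, the diagonals can be deleted as well.

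The condition on k is sharp up to a constant factor, without any complexity assumption. Apply variant A to a path with four vertices. The resulting instance has n = O(k³) and Δ = 0, but by Proposition 4 it has no tour of length n.

## 5. Conclusions

Solid neighborhoods allow many edges to be deleted, but they do not remove the hardness of the TSP. For aligned blocks of odd side, the transition from NP-hardness to a closed formula occurs at the exponent 1/3. For sliding blocks, hardness holds for every exponent below the trivial limit 1/2.

Our hard TSP instances have holes, so they say nothing about the TSP on grid instances without holes. We also leave open the finer behavior of k-tiled instances with k = n^{1/3−o(1)} below the range of Theorem 2.

## Appendix

### Proof of Proposition 5

Call a gate *open* if its edge lies on the given Hamiltonian cycle, and *closed* otherwise. We construct a cycle cover F consisting of unit edges. Two parts of F are *linked* if their cycles coincide or are connected by selected contacts. By Proposition 1, it suffices to link everything without using a central edge in a contact.

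*Step 1: Gates.* In a closed gate, take every edge that joins a white vertex to its right or upper neighbor and has at least one end in the gate. Each gate vertex then has degree two. The edges leaving the gate are exactly those from the ports into their arms.

In an open gate, take the symmetric difference of this edge set with the path

$$(-1,\,2k+1)\ \longrightarrow\ (2k-1,\,2k+1)\ \longrightarrow\ (2k-1,\,4k),$$

which consists of two straight segments. Its edges alternate between used and unused, and its first and last edges are used. Degrees in the gate therefore remain two. The central edge is added, and one port edge each of the west and north arms is removed.

In both states, every black vertex of the lower half is joined to its lower neighbor. Every white vertex of that half is joined to a horizontal neighbor in the half. Following these edges leads from any vertex of the lower half into the south arm.

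Similarly, every white vertex of the upper half is joined to its right neighbor, and every black vertex to a vertical neighbor in the half. These edges lead into the east arm.

*Step 2: Arms.* Put an arm in standard position. Without its teeth, it splits into the small pieces

$$[a,b]=\{2a,2a+1\}\times\{2b,2b+1\}.$$

Each row b = 0,…,2k−1 of pieces faces exactly one port. The 2k upper corners of the teeth lie directly below the bottom pieces of columns a₀ < … < a_{2k−1}. In both variants, a_{i+1} − a_i ≥ 2.

Cover each tooth by a Hamiltonian path between its upper corners. Line i starts from the tooth corner below column a_i. There are two cases, shown in Figure 2.

- **All port edges are present.** Put r_i = i. Line i runs up to [a_i, r_i] and then left to the gate.
- **One port edge is missing.** For both the west and the north arm, it belongs to row k. Route lines 0,…,2k−2 as before, with r_i = i for i < k and r_i = i+1 otherwise. The last line is *diverted*: it runs up to row 1 and then right to the corridor.

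The lines are disjoint. Teeth and ports have opposite colors, so each line that reaches the gate ends with the port edge of its row. All other small pieces are free.

```
3 3 3 3 3 3 3 3 . .        2 2 2 2 2 2 . . . .
2 2 2 2 2 2 . 3 . .        . . . . . 2 . . . .
1 1 1 1 . 2 . 3 . .        1 1 1 1 . 2 . 3 3 3
0 0 . 1 . 2 . 3 . .        0 0 . 1 . 2 . 3 . .
  T T T   T T T              T T T   T T T
```

Figure 2: The two cases, drawn with only two teeth T. Digits are lines, dots are free pieces, and the gate is on the left.

We claim that the whole arm is linked. Each connected region of free pieces is linked by Proposition 2(i). The regions are as follows.

1. *Between lines i and i+1, when both reach the gate.* This region includes the free part of row k if the lines skip that row. It contains [a_i+1, r_i], which has a contact with line i by (ii). It also contains [a_{i+1}−1, r_{i+1}−1], which has a contact with line i+1 by (iii).
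2. *To the left of line 0.* This region occurs only in the mirrored form of variant B. It contains [a₀−1, −1] and is linked to line 0 by (iii).
3. *Beyond the last line that reaches the gate, excluding the part below a diverted line.* This region is linked to the former line by (ii). If there is a diverted line, the region contains the left neighbor of its turn, so (ii) applies again.
4. *Below the horizontal part of a diverted line.* This region contains [a_{2k−1}+1, 0] and is linked to that line by (iii).

The teeth lie on the same cycles as their lines, which proves the claim. Note that the top piece at the far end of the arm is always free.

*Step 3: Corridors and hubs.* At a closed gate, all cells of both corridors are free. At an open gate, continue each diverted line through its corridor.

Such a line enters the corridor at height 2 or 3 in standard position, and hence not at a corner. It started at a tooth whose color is opposite to that of the hub. It therefore reaches the hub at a non-corner vertex of the hub's color.

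Each hub is reached exactly twice, on different sides. Join the two arrival vertices by a Hamiltonian path of the hub. Every vertex of V now has degree two, so F is a cycle cover of length n.

*Step 4: Linking.* Hubs and corridor cells are regular. Proposition 2(i) links each hub to its corridors, and each corridor to the free top piece at the end of its west or north arm.

By Step 1, the lower half of each gate is linked to the south arm. Any remaining west port edge links it to the west arm. Likewise, the upper half is linked to the east and north arms. Hence each territory is linked.

The central edges of the open gates link all territories along the Hamiltonian cycle of G. No selected contact uses a gate edge, so Proposition 1 yields the required tour. All steps take polynomial time. □

### Proof of Theorem 2

Write k = r + 4m with r ∈ {5,7}. Then m ≥ M. Cut each tile, in both directions, into one interval of length r followed by m intervals of length 4. This gives large pieces indexed by (a,b) ∈ {0,…,m}². The piece (0,0) is odd and has the color of the tile. All other pieces are even.

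Each tile contributes one surplus vertex, so the numbers of black and white tiles differ by Δ. Choose p = (M−Δ)/2 tiles of each color. Let Γ be the graph on all even pieces in which pieces with facing sides are adjacent. Call the pieces (1,0) and (0,1) *sources* in the chosen black tiles and *sinks* in the chosen white tiles.

We claim that Γ contains 2p vertex-disjoint paths from the sources to the sinks. By Menger's theorem, it suffices to show that no set Z of fewer than 2p pieces separates them.

Since |Z| < m, some a* ∈ {1,…,m} is not the first index of any piece of Z. Likewise, some b* ∈ {1,…,m} is not the second index of any piece of Z. The pieces with first index a* or second index b* form a cross in each tile. Crosses of neighboring tiles are adjacent, so their union Λ is connected and avoids Z.

Assign to a source (1,0) the path (1,0),…,(m,0) in its tile. Assign to a source (0,1) the path (0,1),…,(0,m). These 2p paths are disjoint and all meet Λ, so at least one of them avoids Z. The same holds for the sinks. Thus a source and a sink are connected outside Z, which proves the claim.

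Traverse each of the 2p disjoint source–sink paths as a line. Start at a non-corner black vertex on the facing side of the odd piece in the source's tile. The line ends at a non-corner white vertex of the odd piece in the sink's tile. Each chosen odd piece receives two such vertices on different sides, and we join them by a Hamiltonian path.

Let all unused even pieces be free. In each of the Δ remaining odd pieces, take a Hamiltonian path between the vertices with local coordinates (1,1) and (2,2), and close it by a diagonal.

The resulting cycle cover has length (1). All pieces are regular, so any two neighboring pieces have a contact by Proposition 2(i). Since V is connected, Proposition 1 gives a tour of length (1). The disjoint paths can be found by a maximum-flow computation, so the construction takes polynomial time.

Finally, n = Mk², so k ≥ 2n^{1/3} is equivalent to k ≥ 8M. For odd k, this gives k ≥ 8M+1 ≥ 4M+5. □
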